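# Rényi Trajectory Balance: The Loss–Divergence Correspondence for Batch Losses and Unnormalised Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Fawkes and Hartford (2026) match each convex loss on a single log probability ratio with an $f$-divergence. The loss has the gradient of the divergence on-policy, and is still minimised at the target off-policy. Their theorem needs the normalised target, so it does not cover the batch losses used when the partition function is unknown. We extend the correspondence to both settings. First, we determine all continuously differentiable batch losses whose on-policy gradient is the gradient of some objective. The earlier correspondence is the case of batch size one. Second, we show that the smooth convex losses which have an objective and need no partition function are in bijection with light-tailed mixtures of Rényi divergences. Each is valid off-policy and has an unbiased implementation using four samples on average. At a fixed batch size, VarGrad is the only normaliser-free loss, up to scale, that is bounded below and has an objective. In particular, DevGrad with three or more samples has an objective only for the reverse KL divergence.

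## 1 Introduction

GFlowNets, diffusion samplers and KL-regularised language models are often trained by regressing model log probabilities onto those of a target. Such losses can be evaluated on samples from any policy. When the samples come from the model itself, the expected update is the gradient of a divergence, which tells us what training seeks even if the model cannot represent the target.

Fawkes and Hartford (2026, Propositions 4.2 and 4.4) establish both properties for every $f$-divergence, together with a converse. Their result concerns one sample at a time and a normalised target. For unnormalised targets they introduce DevGrad, which fits the normaliser within each batch. This couples the samples, and the gradient identity no longer applies.

We ask which losses have the two properties when samples may interact and the normaliser is unknown. We prescribe neither the form of the loss nor that of the objective. Our contributions are as follows:

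- We extend the correspondence to every batch size. The possible objectives are exactly the sums of $f$-divergences, with possibly non-convex generators, between tensor powers of the model and the target (Theorem 4.1).
- We prove a correspondence that needs no partition function, between convex losses and mixtures of Rényi divergences (Theorem 4.2). This is our main result.
- We show that the normaliser-free batch losses with an objective are the linear combinations of Fisher's $k$-statistics. Among these, only multiples of VarGrad are bounded below (Theorem 4.5).
- We determine when DevGrad has an objective, and give two replacements with exact on-policy guarantees (Propositions 4.7–4.9).

## 2 Related work

**GFlowNet losses and divergences.** Malkin et al. (2023) relate trajectory balance (Malkin et al., 2022) to the KL divergence. Hu et al. (2025) prove a two-way correspondence between regression losses and $f$-divergences, allowing unnormalised flows. Their work and that of Fawkes and Hartford (2026) are the closest to ours. Both correspondences concern averages of single-sample losses.

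The standard normaliser-free loss is the log-variance loss, or VarGrad (Richter et al., 2020; Nüsken and Richter, 2021). Ou et al. (2026) use variance minimisation for diffusion alignment. Recent work studies the convergence of squared balance losses (Hu et al., 2026) and modified updates for them (Dall'Antonia et al., 2026). We know of no earlier classification of losses with interacting samples by their on-policy gradients.

**Rényi objectives.** Rényi divergences have been used in variational inference (Li and Turner, 2016) and in on-policy GFlowNet training (Silva et al., 2024). Their gradient is a self-normalised expectation, and the bias of its usual estimator is well documented (Geffner and Domke, 2021). The easy direction of Theorem 4.2 rests on this known gradient formula. The new content is that no other objectives can occur.

**Additive functionals.** Mu et al. (2021) characterise additive divergences satisfying data processing as Rényi mixtures. Mu et al. (2024) characterise monotone additive statistics as mixtures of normalised cumulant generating functions, and Mattner (1999) characterises cumulants through additivity. These works assume additivity, whereas we derive it from the existence of an objective. Our step from additivity to a mixture is an analogue of the results of Mu et al., and shares their idea of adding an independent variable to obtain positivity. We prove it from classical theorems of Pólya and of Bernstein and Widder.

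## 3 Motivation in Tuning Without the Partition Function

**The single-sample correspondence.** Outcomes $y$ range over $\{1,\dots,n\}$, with $n$ arbitrary. The model $p_\theta$ is positive and differentiable in $\theta$. The target is $p_\star=\gamma/Z$, where $\gamma>0$ and $Z=\sum_y\gamma(y)$. Put
$$\Delta_\theta=\log p_\theta-\log\gamma,\qquad \mathcal D_f(p\|\gamma)=\sum_y\gamma(y)\,f\big(p(y)/\gamma(y)\big).$$
When $Z=1$, Fawkes and Hartford pair a strictly convex $f$ with
$$\mathcal L_f(x)=\int_0^x\big(f'(e^s)-f'(1)\big)\,ds.$$
The loss $\mathbb E_\mu[\mathcal L_f(\Delta_\theta)]$ is minimised at $p_\star$ for every behaviour policy $\mu$ of full support. Its gradient at $\mu=p_\theta$ is $\nabla_\theta\mathcal D_f(p_\theta\|p_\star)$.

Throughout the paper we write $t=\alpha-1$. The $\alpha$-divergence then has the loss
$$\mathcal L_\alpha(x)=(e^{tx}-1-tx)/t^2,\qquad \mathcal L_1(x)=x^2/2.$$

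**Losses with interacting samples.** The expected values of these losses, of VarGrad and of DevGrad all depend only on the law of $\Delta_\theta$ under $\mu$. We take this as the definition.

**Definition 3.1.** A *loss* is a real function $J$ on the finitely supported probability measures on $\mathbb R$. For nonzero $w\in[0,\infty)^n$ and $x\in\mathbb R^n$, write
$$J_n(w,x)=J\Big(\sum_yw_y\delta_{x_y}\Big/\sum_yw_y\Big),\qquad \mathcal J_\mu(\theta)=J_n(\mu,\Delta_\theta).$$
A *batch loss* is a symmetric function $L\in C^1(\mathbb R^B)$. It defines the loss $J(\nu)=\int L\,d\nu^{\otimes B}$.

Symmetrising $L$ does not change $J$, so symmetry is no restriction. Auto-differentiation holds the sampling distribution fixed. The *on-policy gradient* is therefore
$$G_J(\theta)=\nabla_\theta\mathcal J_\mu(\theta)\big|_{\mu=p_\theta}=\sum_y\partial_{x_y}J_n(p_\theta,\Delta_\theta)\,\nabla_\theta\log p_\theta(y).$$

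**Definition 3.2.** A loss *has an objective* if, for every $n$ and every $\gamma>0$, some $C^1$ function $\Phi_\gamma$ on the open simplex satisfies $G_J(\theta)=\nabla_\theta\Phi_\gamma(p_\theta)$ for all models.

Every $\mathcal L_f$ has an objective in this sense, whether or not $\gamma$ is normalised.

**Definition 3.3.** A loss is

- *normaliser-free* if $J(\nu*\delta_c)=J(\nu)$ for all $\nu$ and $c$, with the convention $J(\delta_0)=0$;
- *convex* if every $J_n(w,\cdot)$ is convex;
- *regular* if every $J_n$ is $C^2$, with one-sided derivatives at zero weights.

A batch loss is normaliser-free if $L(x+c\mathbf 1)=L(x)$ and $L(0)=0$.

Normaliser-free losses are unchanged when $\gamma$ is rescaled, so they can be used without knowing $Z$.

## 4 Generalising the Correspondence to Batch Losses and Unnormalised Targets

We begin with arbitrary batch losses. For $S\subseteq\{1,\dots,B\}$, write $x_S=\sum_{i\in S}x_i$. All proofs are in Appendix A.

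**Theorem 4.1.** *A batch loss has an objective if and only if there are $\ell_1,\dots,\ell_B\in C^1(\mathbb R)$ with*
$$\boxed{L(x)=\sum_{k=1}^B\binom Bk^{-1}\sum_{|S|=k}\ell_k(x_S).}\tag{1}$$
*In that case*
$$G_J(\theta)=\nabla_\theta\sum_{k=1}^B\mathcal D_{f_k}\big(p_\theta^{\otimes k}\|\gamma^{\otimes k}\big),\qquad f_k(u)=\int_1^u\ell_k'(\log s)\,ds.$$
*Two batch losses of size $B$ have the same on-policy gradient for all models and targets exactly when their difference is affine in each variable separately.*

Here $f_k$ is convex exactly when $\ell_k$ is. Suppose that $Z=1$ and that each $\ell_k$ is minimised at $0$, with $\ell_1$ uniquely so. Then $p_\star$ is the unique minimiser under every full-support $\mu$. Thus $B=1$ recovers the correspondence of Fawkes and Hartford.

We now remove the partition function. Let $M_\nu(t)=\int e^{tx}\nu(dx)$ and $K_\nu=\log M_\nu$, and let $\kappa_d(\nu)$ be the $d$-th cumulant. For $\alpha\in\mathbb R$ define
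$$c_\alpha(\nu)=\frac{K_\nu(t)-t\kappa_1(\nu)}{t^2},\qquad \mathcal R_\alpha(p\|q)=\frac{\log\sum_yp(y)^\alpha q(y)^{1-\alpha}}{\alpha(\alpha-1)}.$$
These extend by continuity to $c_1=\frac12\mathrm{Var}$, $\mathcal R_1=\mathrm{KL}(p\|q)$ and $\mathcal R_0=\mathrm{KL}(q\|p)$. For $\alpha>0$, $\mathcal R_\alpha$ is the usual Rényi divergence divided by $\alpha$. Also $\mathcal R_\alpha(p\|q)=\mathcal R_{1-\alpha}(q\|p)$.

Call a nonnegative Borel measure $m$ on $\mathbb R$ *admissible* if $\int e^{s|\alpha|}m(d\alpha)<\infty$ for every $s$. For such $m$, put
$$\boxed{J_m=\int c_\alpha\,m(d\alpha),\qquad \mathcal R_m=\int\mathcal R_\alpha\,m(d\alpha).}$$

**Theorem 4.2.** *For a regular, convex, normaliser-free loss $J$, the following are equivalent:*

*(i) $J$ has an objective.*

*(ii) $J(\nu*\rho)=J(\nu)+J(\rho)$ for all $\nu,\rho$.*

*(iii) $J=J_m$ for an admissible measure $m$.*

*Every $J_m$ is regular, convex and normaliser-free. Each of $J_m$ and $\mathcal R_m$ determines $m$, so $J_m\leftrightarrow\mathcal R_m$ is a bijection. Moreover, for $J=J_m$ with $m\ne0$, and for every value of $Z$:*

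1. *If $\mu$ has full support, then $\mathcal J_\mu(\theta)\ge0$, with equality exactly when $p_\theta=p_\star$.*
2. *On-policy, $G_{J}(\theta)=\nabla_\theta\mathcal R_m(p_\theta\|p_\star)$.*

**Example 4.3.** The measure $m=\delta_1$ gives the log-variance loss and the reverse KL divergence. The measure $m=\delta_0$ gives
$$\mathcal J_\mu(\theta)=\log\mathbb E_\mu[e^{-\Delta_\theta}]+\mathbb E_\mu[\Delta_\theta]$$
and the forward KL divergence. In general
$$c_\alpha(\nu)=\min_C\int\mathcal L_\alpha(x+C)\,\nu(dx),\tag{2}$$
with the minimum at $C=-K_\nu(t)/t$, read as $-\kappa_1$ when $t=0$. So $J_m$ is a mixture of $\alpha$-losses in which each order has its own fitted normaliser.

The passage from $f$-divergences to Rényi mixtures cannot be avoided.

**Proposition 4.4.** *Let $f$ be convex and $C^1$, with $f(1)=0$. Then $\mathcal D_f(\cdot\|p_\star)$ is the objective of a regular, convex, normaliser-free loss if and only if it is a nonnegative combination of the forward and reverse KL divergences.*

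### 4.1 Normaliser-Free Losses at a Fixed Batch Size

At a fixed batch size we need neither convexity nor second derivatives. For $2\le d\le B$, Fisher's (1930) $k$-statistic $k_d$ is the symmetric polynomial on $\mathbb R^B$ with $\int k_d\,d\nu^{\otimes B}=\kappa_d(\nu)$ for all $\nu$. It is shift invariant and homogeneous of degree $d$. The sample variance $k_2$ is the VarGrad loss, up to scale.

**Theorem 4.5.** *A normaliser-free batch loss has an objective if and only if it is a linear combination of $k_2,\dots,k_B$. If it is also bounded below, it is a nonnegative multiple of $k_2$.*

**Example 4.6.** By (13) below, $k_3$ has the objective $3\,\mathrm{Var}_p(\log(p/p_\star))-6\,\mathrm{KL}(p\|p_\star)$. This loss is unbounded below, so convexity cannot be omitted from Theorem 4.2.

### 4.2 When DevGrad Has an Objective

Let $f\in C^2$, with $f''>0$ and $f''(1)=1$. Define the population DevGrad loss by
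$$J_f^{\mathrm{DG}}(\nu)=\min_C\int\mathcal L_f(x+C)\,\nu(dx).$$
The batch loss of Fawkes and Hartford is its value at the empirical measure of the batch. They stop the gradient through the minimiser $C$. This does not change the gradient, because the derivative in $C$ vanishes there.

**Proposition 4.7.**

1. *For $B\ge3$, batch DevGrad has an objective if and only if $\mathcal L_f(x)=x^2/2$.*
2. *Population DevGrad has an objective if and only if $\mathcal L_f=\mathcal L_\alpha$ for some $\alpha$. The objective is then $\mathcal R_\alpha$.*
3. *Let $\mathcal L_f=\mathcal L_\alpha$ with $\alpha\ne1$, and let $B\ge2$. For some target on six outcomes, the on-policy gradient of batch DevGrad is not even of the form $\lambda(p_\theta)\nabla_\theta\Phi(p_\theta)$ with $\lambda\in C^1$ and $\Phi\in C^2$.*

### 4.3 Two Losses with Exact Guarantees

A random batch size avoids the obstruction in Theorem 4.5. We apply the multilevel construction of Blanchet and Glynn (2015). Draw $N\ge0$ with $\Pr(N=k)=\pi_k=\frac23\,3^{-k}$, and then draw $2^{N+1}$ independent samples from $\mu$. Let $\hat\nu,\hat\nu',\hat\nu''$ be the empirical laws of $\Delta_\theta$ on the whole batch and on its two halves. Put
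$$\widehat J=\pi_N^{-1}\Big(J_m(\hat\nu)-\tfrac12J_m(\hat\nu')-\tfrac12J_m(\hat\nu'')\Big).$$

**Proposition 4.8.** *The expected batch size is four. For $J=J_m$ and every $\mu$, $\widehat J$ and $\nabla_\theta\widehat J$ are unbiased, finite-variance estimators of $\mathcal J_\mu(\theta)$ and $\nabla_\theta\mathcal J_\mu(\theta)$.*

Alternatively, we can keep the batch size fixed and accept a positive factor in the gradient. Let $\bar x$ be the batch mean and define
$$L^{\mathrm{MC}}_\alpha(x)=\frac1B\sum_{i=1}^B\mathcal L_\alpha(x_i-\bar x).$$
The gradient is taken through $\bar x$.

**Proposition 4.9.** *For $B\ge2$, this loss is convex and normaliser-free. Under every full-support $\mu$, its expectation is nonnegative and vanishes exactly at $p_\star$. Its on-policy gradient is $\lambda(p_\theta)\nabla_\theta\mathcal R_m(p_\theta\|p_\star)$, where $\lambda\ge1$ and*
$$m=\frac{(B-1)^2}{B^2}\,\delta_{\alpha-(\alpha-1)/B}+\frac{B-1}{B^2}\,\delta_{1-(\alpha-1)/B}.$$

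Mean centring thus gives an exact descent direction at every batch size, for a divergence that tends to $\mathcal R_\alpha$ as $B\to\infty$. In conditional generation, $\lambda$ depends on the prompt and so reweights prompts.

## 5 Application to Generative Flow Networks

Let outcomes be the complete trajectories $\tau$ of a finite DAG, with forward policy $\pi_{F,\theta}$. Let $\gamma(\tau)=R(x_\tau)\pi_{B,\phi}(\tau\mid x_\tau)$, where $R>0$ is the terminal reward. Then $Z=\sum_xR(x)$, and $\pi_B=\gamma/Z$ is the backward distribution on trajectories. Applying $J_m$ to $\Delta=\log\pi_F-\log\gamma$ gives a trajectory balance loss $\mathcal J_\mu(\theta,\phi)$ with no learned normaliser.

**Proposition 5.1.** *Let $m\ne0$ be admissible, and let $\check m$ be its image under $\alpha\mapsto2-\alpha$. For full-support $\mu$, the loss vanishes exactly when trajectory balance holds. Moreover,*
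$$\nabla_\theta\mathcal J_\mu\big|_{\mu=\pi_F}=\nabla_\theta\mathcal R_m(\pi_F\|\pi_B),\qquad \nabla_\phi\mathcal J_\mu\big|_{\mu=\pi_B}=\nabla_\phi\mathcal R_{\check m}(\pi_B\|\pi_F).$$

## 6 Conclusion

The correspondence between losses and divergences extends to all batch sizes and to unnormalised targets. Without the partition function, the objectives of regular convex losses are precisely the admissible Rényi mixtures. A fixed batch size leaves only the reverse KL divergence.

Our classifications concern exact gradients of losses on finite outcome spaces. They do not cover general stop-gradient rules, and we have not classified losses whose update is only proportional to a gradient. The variance in Proposition 4.8 depends on the model and target and may be large. We report no experiments.

## Appendix A. Proofs and Derivations

Write $r=\log\gamma$. A loss has an objective exactly when, for all $n$ and $r$, the one-form
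$$\omega=\sum_y\partial_{x_y}J_n(p,\log p-r)\,\frac{dp_y}{p_y}$$
is exact on the open simplex. Since $r$ is arbitrary, $p$ and $x=\log p-r$ can be chosen independently.

### A.1 Proof of Theorem 4.1

**Sufficiency.** Put $P=p_\theta^{\otimes k}$ and $\Gamma=\gamma^{\otimes k}$. The $k$-th term of (1) has expectation $\mathbb E_{\mu^{\otimes k}}[\ell_k(\log(P/\Gamma))]$. Its gradient at $\mu=p_\theta$ is
$$\sum\ell_k'(\log(P/\Gamma))\,\nabla_\theta P=\nabla_\theta\sum\Gamma f_k(P/\Gamma).$$

**A differential equation for $L$.** Necessity is trivial for $B=1$, so let $B\ge2$. For $\nu=\sum_yp_y\delta_{x_y}$, regard $Q(p,x)=\int L\,d\nu^{\otimes B}$ as a homogeneous polynomial in $p$. Then $\omega=\sum_yh_y(p,\log p-r)\,dp_y$, where
$$h_y(p,x)=\frac{\partial_{x_y}Q}{p_y}=B\int\partial_1L(x_y,v)\,\nu^{\otimes(B-1)}(dv).$$
With $W=(\partial_1-\partial_2)L$, the symmetry of $L$ gives
$$A_{yz}:=\partial_{p_z}h_y-\partial_{p_y}h_z=B(B-1)\int W(x_y,x_z,v)\,\nu^{\otimes(B-2)}(dv).\tag{3}$$

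Suppose first that $Q$ is $C^2$. The total derivative of $h_y(p,\log p-r)$ in $p_z$ is $\partial_{p_z}h_y+\partial_{x_y}\partial_{x_z}Q/(p_yp_z)$. The second term is symmetric in $y,z$, so
$$d\omega=\sum_{y<z}A_{yz}\,dp_z\wedge dp_y.\tag{4}$$
If $\omega$ is exact, evaluating (4) on the tangent vectors $e_1-e_3$ and $e_2-e_3$ gives
$$A_{12}+A_{23}+A_{31}=0.\tag{5}$$

If $L$ is only $C^1$, average $\omega$ over $r$ against a smooth, compactly supported mollifier. Loop integrals still vanish, by Fubini's theorem. The averaging replaces $Q$, $h$ and $A$ by their mollifications in $x$, so (5) holds for the mollified $A$. Since $A$ is continuous, (5) holds for $A$ itself.

The left side of (5) is a homogeneous polynomial in $p$ that vanishes on the open simplex, so it vanishes identically. Take $n=B+1$. The coefficient of $p_4\cdots p_{B+1}$ gives
$$W(x_1,x_2,v)+W(x_2,x_3,v)+W(x_3,x_1,v)=0,\qquad v=(x_4,\dots,x_{B+1}).$$
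Setting $x_3=0$ shows that $\partial_1\partial_2W=0$ in the sense of distributions. By symmetry,
$$\partial_i\partial_j(\partial_i-\partial_j)L=0\qquad(i\ne j).\tag{6}$$

**Solving the equation.** We use a Hoeffding decomposition. Fix $\varphi\in C_c^\infty(\mathbb R)$ of integral one, and let $P_i$ integrate out $x_i$ against $\varphi$. Then $L=\sum_SL_S$, where
$$L_S=\prod_{i\in S}(I-P_i)\prod_{i\notin S}P_i\,L$$
is a $C^1$ function of $(x_i)_{i\in S}$.

Take $S=\{1,\dots,k\}$. By (6), the distribution $\partial_1\cdots\partial_kL_S$ on $\mathbb R^k$ is annihilated by every $\partial_i-\partial_j$. It therefore equals $H^{(k)}(x_S)$ for some distribution $H$ on $\mathbb R$. Put
$$V=L_S-\prod_{i\le k}(I-P_i)\,H(x_S).$$
Then $\partial_1\cdots\partial_kV=0$, and $P_iV=0$ for all $i\le k$. Thus $\partial_2\cdots\partial_kV$ is independent of $x_1$ and annihilated by $P_1$, so it is zero. Repeating this argument gives $V=0$. Expanding the product,
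$$L_S=\sum_{T\subseteq S}(-1)^{k-|T|}H_{k-|T|}(x_T),$$
where $H_0=H$ and $H_{j+1}(s)=\int H_j(s+u)\varphi(u)\,du$.

The $H_j$ with $j\ge1$ are smooth and $L_S$ is $C^1$, so $H$ is a $C^1$ function. By symmetry, the same $H$ serves for all $S$ of size $k$. Summing over $S$ and absorbing constants into $\ell_1$ gives (1).

**The kernel.** The form $\omega$ vanishes for all $r$ exactly when $h_y$ does not depend on $y$. Take $n=B+1$. The coefficient of $p_3\cdots p_{B+1}$ in $h_1-h_2$ then gives $\partial_1L(x_1,v)=\partial_1L(x_2,v)$, so $L$ is affine in each variable. The converse follows from the formula for $h_y$. ∎

### A.2 Proof of Theorem 4.2

We use two classical results.

- **Pólya (1928).** If a real polynomial $P$ is positive on $[0,\infty)$, then $(1+s)^NP(s)$ has nonnegative coefficients for some $N$.
- **Bernstein–Widder (Widder, 1934).** Let $g:\mathbb R\to\mathbb R$ be continuous, with $\sum_{i,j}a_ia_jg(x_i+x_j)\ge0$ for all finite real families $(a_i),(x_i)$. Then $g(x)=\int e^{tx}\eta(dt)$ for a unique finite nonnegative measure $\eta$.

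#### A.2.1 Influence functions

Let $J$ be regular. Extend it to nonzero, finitely supported nonnegative measures by $J(c\nu)=J(\nu)$ for $c>0$. Define
$$\psi_\nu(x)=\partial_uJ(\nu+u\delta_x)\big|_{u=0},\qquad \Psi_\nu(x,z)=\partial_u\partial_vJ(\nu+u\delta_x+v\delta_z)\big|_{u=v=0}.$$
Then $\psi_\nu$ is $C^1$ and $\Psi_\nu$ is continuous. For $\nu=\sum_yw_y\delta_{x_y}$, merging coincident atoms gives $\partial_{w_y}J_n=\psi_\nu(x_y)$ and $\partial_{w_y}\partial_{w_z}J_n=\Psi_\nu(x_y,x_z)$. Differentiating $\psi_{c\nu}=\psi_\nu/c$ at $c=1$ gives
$$\int\Psi_\nu(x,z)\,\nu(dz)=-\psi_\nu(x).\tag{7}$$

For $w_y>0$ we also have
$$\partial_{x_y}J_n(w,x)=w_y\,\psi_\nu'(x_y).\tag{8}$$
To see this, put $F(s,u)=J(\nu-s\delta_{x_y}+s\delta_u)$ and split atom $y$ into $N$ equal atoms. By the chain rule, the left side of (8) equals $N\,\partial_uF(w_y/N,x_y)$. Since $\partial_uF(0,u)=0$, this tends to $w_y\,\partial_s\partial_uF(0,x_y)$ as $N\to\infty$. Finally, $\partial_sF(0,u)=\psi_\nu(u)-\psi_\nu(x_y)$.

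#### A.2.2 An objective forces additivity: (i) ⇒ (ii)

Use the model $p=\mathrm{softmax}(a)$. Shift invariance gives $\sum_y\partial_{x_y}J_n=0$, and hence
$$G_J(a)=(\nabla_xJ_n)(e^a,a-r).\tag{9}$$
This $C^1$ field is a gradient, so its Jacobian is symmetric. The Hessian in $x$ is already symmetric. Therefore
$$w_z\,\partial_{w_z}\partial_{x_y}J_n=w_y\,\partial_{w_y}\partial_{x_z}J_n$$
for all positive $w$ and all $x$. In the variables $(\log w,x)$, these are the ultrahyperbolic equations of John (1938).

Apply them to $F(u,v,x,z)=J(\nu+u\delta_x+v\delta_z)$. They give $v\,\partial_v\partial_xF=u\,\partial_u\partial_zF$ for $u,v>0$. For a test function $\varphi(x,z)$, put
$$U(u,v)=\iint F\,\partial_x\varphi\,dx\,dz,\qquad V(u,v)=\iint F\,\partial_z\varphi\,dx\,dz.$$
Integration by parts gives $\partial_vU/u=\partial_uV/v$.

When $u=0$, $F$ does not depend on $x$, so $U(0,v)=0$. Likewise $V(u,0)=0$. Letting $u,v\downarrow0$ therefore gives $\partial_u\partial_vU(0,0)=\partial_u\partial_vV(0,0)$. This says that $(\partial_x-\partial_z)\Psi_\nu=0$ in the sense of distributions. As $\Psi_\nu$ is continuous,
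$$\Psi_\nu(x,z)\ \text{ depends only on }x+z.\tag{10}$$

Now let $\nu=\sum_iu_i\delta_{x_i}$, $\rho=\sum_jv_j\delta_{z_j}$ and $\sigma=\nu*\rho$. Include $0$ in both lists of atoms, with weight zero if necessary. By the chain rule, (10) and (7),
$$\begin{aligned}\partial_{u_i}\partial_{v_j}J(\nu*\rho)&=\psi_\sigma(x_i+z_j)+\sum_{k,l}u_kv_l\,\Psi_\sigma(x_i+z_l,\,x_k+z_j)\\&=\psi_\sigma(x_i+z_j)+\int\Psi_\sigma(x_i+z_j,\,s)\,\sigma(ds)=0.\end{aligned}$$
Integrate along the segments of weights from $\delta_0$ to $\nu$ and from $\delta_0$ to $\rho$. This gives $J(\nu*\rho)-J(\nu)-J(\rho)+J(\delta_0)=0$, which is (ii).

#### A.2.3 The losses $J_m$: (iii) ⇒ (i), and properties 1 and 2

Taylor's formula gives
$$c_\alpha(\nu)=\int_0^1(1-s)K_\nu''(st)\,ds.$$
Here $K_\nu''$ is the variance under an exponential tilt of $\nu$. Hence $c_\alpha\ge0$, with equality exactly at point masses. For full-support $\mu$, the law of $\Delta_\theta$ is a point mass exactly when $p_\theta=p_\star$. This proves property 1.

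Each $c_\alpha$ is normaliser-free. It is convex, because log-sum-exp and the variance are convex. Also, $K_\nu''(t)$ is a polynomial in $w_y$, $x_y$ and $e^{tx_y}$, divided by $(\sum_yw_ye^{tx_y})^2$. On a compact set of $(w,x)$, with zero weights allowed, each of its partial derivatives is therefore $O(e^{C|t|})$ for some $C$. Admissibility lets us differentiate under the integral to all orders, so $J_m$ is smooth.

The function $\Lambda(\alpha)=\log\sum_yp(y)^\alpha p_\star(y)^{1-\alpha}$ vanishes at $0$ and $1$. Thus $\mathcal R_\alpha$ is the divided difference $\Lambda[0,1,\alpha]$, which is an average of $\Lambda''/2$ over the convex hull of $\{0,1,\alpha\}$. Since $\Lambda''$ is again a tilted variance, the same bounds show that $\mathcal R_m$ is finite and can be differentiated under the integral.

For a probability measure $\nu$, direct differentiation shows that the influence function of $J_m$ satisfies
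$$\psi_\nu'(x)=\int\frac{e^{tx}/M_\nu(t)-1}{t}\,m(d\alpha),\qquad \psi_\nu''(x)=\int\frac{e^{tx}}{M_\nu(t)}\,m(d\alpha).\tag{11}$$
At $t=0$ the first integrand is $x-\kappa_1(\nu)$.

Let $\nu$ be the law of $\Delta_\theta$ under $p_\theta$. Using $\sum_y\nabla_\theta p_\theta(y)=0$, we have
$$\nabla_\theta\mathcal R_\alpha(p_\theta\|p_\star)=\sum_y\frac{e^{t\Delta_\theta(y)}/M_\nu(t)-1}{t}\,\nabla_\theta p_\theta(y),$$
with the cases $\alpha=0,1$ following by continuity. By (8), $G_{J_m}=\sum_y\psi_\nu'(\Delta_\theta(y))\nabla_\theta p_\theta(y)$. Integrating against $m$ proves property 2, and hence (i).

The function $\psi_{\delta_0}''(x)=\int e^{tx}m(d\alpha)$ determines $m$, so $J_m$ determines $m$. By property 2 and (9), $\mathcal R_m$ determines $\nabla_xJ_n$ at all positive weights. As $J_n(w,0)=0$, it determines $J_m$, and therefore $m$.

#### A.2.4 Additivity and convexity force a mixture: (ii) ⇒ (iii)

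The function $\psi_\nu$ is the pointwise limit, as $u\downarrow0$, of the convex functions $x\mapsto(J(\nu+u\delta_x)-J(\nu))/u$. It is therefore convex. For probability measures $\nu,\rho$, differentiating $J((\nu+u\delta_x)*\rho)=J(\nu+u\delta_x)+J(\rho)$ at $u=0$ gives
$$\psi_\nu(x)=\int\psi_{\nu*\rho}(x+z)\,\rho(dz).\tag{12}$$

**Positive definiteness.** For $h>0$, let
$$g_{\nu,h}(x)=\psi_\nu(x+h)-2\psi_\nu(x)+\psi_\nu(x-h).$$
These functions are continuous and nonnegative, and they satisfy (12) in place of $\psi$.

Take points $x_i=x_0+i\zeta$ and real numbers $a_i$, for $0\le i\le d$. Let $\varepsilon>0$. By Pólya's theorem there is an $N$ with
$$2^{-N}(1+s)^N\Big[\Big(\sum_ia_is^i\Big)^2+\varepsilon\Big]=\sum_kb_ks^k,\qquad b_k\ge0.$$
Let $\rho$ be the law of $\zeta\cdot\mathrm{Binomial}(N,\frac12)$. Then (12) gives
$$\sum_{i,j}a_ia_j\,g_{\nu,h}(x_i+x_j)+\varepsilon\,g_{\nu,h}(2x_0)=\sum_kb_k\,g_{\nu*\rho,h}(2x_0+k\zeta)\ge0.$$
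Let $\varepsilon\downarrow0$. Every finite set of rationals lies in an arithmetic progression, so continuity extends the inequality to arbitrary real points. By the Bernstein–Widder theorem,
$$g_{\nu,h}(x)=\int e^{tx}\,\eta_{\nu,h}(dt),\qquad \eta_{\nu,h}\ge0.$$

**Passing to second derivatives.** Let $T_h(x)=(h-|x|)_+$. Then $g_{\nu,h}=\psi_\nu''*T_h$ as distributions, so $g_{\nu,h}*T_1=g_{\nu,1}*T_h$.

The Laplace transform of $T_h$ is $h^2E(ht)$, where $E(t)=(2\cosh t-2)/t^2$. Uniqueness of Laplace transforms gives $\eta_{\nu,h}=h^2E(ht)\,\eta_\nu$, where $\eta_\nu=\eta_{\nu,1}/E(t)$. For $h\le1$ we have $1\le E(ht)\le E(t)$. By dominated convergence, $g_{\nu,h}/h^2$ tends locally uniformly to the Laplace transform of $\eta_\nu$ as $h\downarrow0$. It also tends to $\psi_\nu''$ as a distribution. Hence
$$\psi_\nu''(x)=\int e^{tx}\,\eta_\nu(dt)<\infty\qquad\text{for all }x.$$

**Identifying the loss.** By (12), $\psi_{\delta_0}''(x)=\int\psi_\nu''(x+z)\,\nu(dz)$. Uniqueness now gives $\eta_{\delta_0}=M_\nu\,\eta_\nu$.

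Let $m$ be the image of $\eta_{\delta_0}$ under $t\mapsto t+1$. It is admissible, because its Laplace transform is finite everywhere. By (11), every influence function of $J-J_m$ is affine. Its slope is zero, since shift invariance and (8) give $\int\psi_\nu'\,d\nu=0$ for any regular normaliser-free loss. By (8) again, $(J-J_m)_n(w,x)$ does not depend on $x$. It vanishes at $x=0$, so $J=J_m$. ∎

### A.3 Proof of Proposition 4.4

Sufficiency follows by taking $m$ supported on $\{0,1\}$.

For necessity, the loss is some $J_m$ by Theorem 4.2. Every $\nu$ with $M_\nu(-1)=1$ is the on-policy law of $\Delta_\theta$ for some normalised target. For such $\nu$, equality of the gradients says that $\psi_\nu'(x)-f'(e^x)$ is constant on the support of $\nu$.

For any $z\in\mathbb R$, apply this to $(1-\varepsilon)\nu+\varepsilon\delta_z$, translated so that $M(-1)=1$. The translation tends to zero with $\varepsilon$. By continuity, $\psi_\nu'(x)-f'(e^x)$ is constant on all of $\mathbb R$.

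The same holds for $\delta_0$, so $\psi_\nu''=\psi_{\delta_0}''$. By (11), $M_\nu(t)=1$ for $m$-almost every $\alpha$. If $\nu$ is not a point mass, then $M_\nu$ is strictly convex and equals one only at $t=0$ and $t=-1$. Hence $m$ is supported on $\{0,1\}$. Finally, $\mathcal D_f$ and $\mathcal R_m$ have the same gradient and both vanish at $p_\star$, so they are equal. ∎

### A.4 Proof of Theorem 4.5

**The $k$-statistics have objectives.** Near $\alpha=1$ we have $c_\alpha=\sum_{d\ge2}\kappa_dt^{d-2}/d!$. Both $c_\alpha$ and $\mathcal R_\alpha$ are jointly smooth in $\alpha$ and their other arguments. Differentiating $G_{c_\alpha}=\nabla_\theta\mathcal R_\alpha$ in $\alpha$ gives
$$G_{\kappa_d}=\nabla_\theta\Big[d(d-1)\,\partial_\alpha^{d-2}\mathcal R_\alpha(p_\theta\|p_\star)\big|_{\alpha=1}\Big].\tag{13}$$
So $k_2,\dots,k_B$ are $B-1$ linearly independent normaliser-free batch losses with objectives.

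**There are no others.** Let $L$ be normaliser-free with an objective. Equation (6) says that $\partial_i^2\partial_jL=\partial_i\partial_j^2L$. Hence a distributional derivative $\partial^\beta L$ depends only on its order $d$ and on the support $S$ of $\beta$. Denote it by $E_{d,S}$.

Shift invariance gives $\sum_i\partial_iE_{d-1,S}=0$, that is,
$$|S|\,E_{d,S}+\sum_{j\notin S}E_{d,S\cup\{j\}}=0\qquad(1\le|S|<d).\tag{14}$$
For $d=B+1$, downward induction from $|S|=B$ gives $E_{d,S}=0$ for all $S$. So $L$ is a polynomial of degree at most $B$.

By symmetry, $E_{d,S}(0)$ depends only on $d$ and $|S|$. By (14), the Taylor coefficients of order $d\ge2$ are all determined by the one with $|S|=d$. Those of orders zero and one vanish, by $L(0)=0$, symmetry and shift invariance. The space of such $L$ therefore has dimension at most $B-1$.

**Boundedness below.** The cumulants of a Bernoulli$(s)$ variable satisfy $\kappa_2=s(1-s)$ and $\kappa_{d+1}=s(1-s)\,d\kappa_d/ds$. By induction, each $\kappa_d$ with $d\ge2$ is a nonzero polynomial vanishing at $0$ and $1$. Its derivative thus takes both signs on $(0,1)$. Hence $\kappa_d$ takes both signs for every $d\ge3$.

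Suppose $L=\sum_db_dk_d$ has top degree $D\ge3$. Choose a Bernoulli law with $b_D\kappa_D<0$ and dilate it. The expected loss tends to $-\infty$, so $L$ is unbounded below. The same holds if $L=b_2k_2$ with $b_2<0$. ∎

### A.5 Proof of Proposition 4.7

Write $\ell=\mathcal L_f$. Then $\ell''>0$, $\ell(0)=\ell'(0)=0$ and $\ell''(0)=1$. The minimiser $C_\nu$ is the unique root of $\sum_yw_y\ell'(x_y+C)=0$, and is $C^1$ in $(w,x)$ by the implicit function theorem. For $J=J_f^{\mathrm{DG}}$,
$$\partial_{x_y}J_n=\frac{w_y\,\ell'(x_y+C_\nu)}{\sum_zw_z},\qquad \partial_{w_y}J_n=\frac{\ell(x_y+C_\nu)-J_n}{\sum_zw_z}.$$
These are $C^1$, so $J$ is regular. It is nonnegative and normaliser-free. It is convex, being a partial minimum of a jointly convex function.

**Part 1.** If the batch loss has an objective, it is a multiple of $k_2$ by Theorem 4.5. Thus $\ell'(x_i+C)=b(x_i-\bar x)$ for a constant $b$. Take $x=(u,-u,0,\dots,0)$. The third coordinate gives $C=0$, and the first then gives $\ell'(u)=bu$. So $\ell(u)=u^2/2$. Conversely, this $\ell$ gives a multiple of $k_2$.

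**Part 2.** Sufficiency follows from (2) and Theorem 4.2.

For necessity, Theorem 4.2 gives $J=J_m$. We have $\psi_\nu'(x)=\ell'(x+C_\nu)$ and $C_{\delta_0}=0$, so $\psi_\nu''(x)=\psi_{\delta_0}''(x+C_\nu)$. By (11), $1/M_\nu(t)=e^{tC_\nu}$ for $m$-almost every $\alpha$. Substituting this into $\psi_\nu'(-C_\nu)=0$ gives $m(\{1\})(C_\nu+\kappa_1(\nu))=0$.

Therefore $K_\nu(t)/t=-C_\nu$ for $m$-almost every $\alpha$, where the left side means $\kappa_1$ at $t=0$. If $\nu$ is not a point mass, this function of $t$ is strictly increasing. So $m$ is concentrated at one point, and its mass is $\ell''(0)=1$. Hence $\ell''(x)=e^{tx}$ and $\ell=\mathcal L_\alpha$.

**Part 3.** By (2), the batch loss is $t^{-2}\big(\log\frac1B\sum_ie^{tx_i}-t\bar x\big)$. Thus
$$W(x)=\frac{e^{tx_1}-e^{tx_2}}{t\sum_ie^{tx_i}}.$$
Take $n=6$, and choose the residuals so that $e^{tx_y}=N^y$. Let $p$ tend to the point mass at outcome $1$, and then let $N\to\infty$. By (3),
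$$\frac{t\,A_{yz}}{B(B-1)}\ \longrightarrow\ \frac{N^y-N^z}{N^y+N^z+(B-2)N}\ \longrightarrow\ \mathrm{sgn}(y-z).$$

The limiting $6\times6$ matrix is invertible. Indeed, subtracting consecutive rows shows that a kernel vector has $v_{y+1}=-v_y$, and the first row then gives $v_2=0$. So $A$ is invertible for some positive $p$ and some $x$. Choose the target $\gamma=pe^{-x}$.

A nondegenerate alternating form on $\mathbb R^6$ has rank four on every hyperplane. By (4), $d\omega$ has rank four at $p$. But $d(\lambda\,d\Phi)=d\lambda\wedge d\Phi$ has rank at most two. ∎

### A.6 Proofs of Propositions 4.8, 4.9 and 5.1

**Proposition 4.8.** The expected batch size is $\sum_{k\ge0}\frac23\,3^{-k}\,2^{k+1}=4$.

Fix $\theta$, and let $F(\mu)$ be $J_n(\mu,\Delta_\theta)$ or one of its partial derivatives in $\theta$. By A.2.3, $F$ is smooth on the closed simplex. It vanishes at the vertices. Let $\hat\mu',\hat\mu''$ be independent empirical measures of $2^k$ samples each, and put
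$$D_k=F\big(\tfrac12(\hat\mu'+\hat\mu'')\big)-\tfrac12F(\hat\mu')-\tfrac12F(\hat\mu'').$$
Taylor's theorem gives $|D_k|\le C\|\hat\mu'-\hat\mu''\|^2$. The fourth-moment bound for means of bounded independent variables then gives $\mathbb E[D_k^2]\le C'4^{-k}$.

The second moment of the estimator is $\sum_k\mathbb E[D_k^2]/\pi_k<\infty$. Its mean is $\sum_k\mathbb E[D_k]$. This sum telescopes, starting from the value zero for a single sample, and converges to $F(\mu)$ by the law of large numbers. ∎

**Proposition 4.9.** Convexity and shift invariance are immediate. The loss is nonnegative and vanishes exactly on constant batches, which proves the off-policy claim.

For $t\ne0$, put $t_1=t(B-1)/B$ and $t_2=-t/B$. The linear terms of $\mathcal L_\alpha$ sum to zero, so independence gives
$$J(\nu)=\frac{M_\nu(t_1)\,M_\nu(t_2)^{B-1}-1}{t^2}.$$
Since $t_1+(B-1)t_2=0$,
$$K_\nu(t_1)+(B-1)K_\nu(t_2)=t_1^2\,c_{1+t_1}(\nu)+(B-1)\,t_2^2\,c_{1+t_2}(\nu)=t^2J_m(\nu).$$
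Thus $J=(e^{t^2J_m}-1)/t^2$. The chain rule and Theorem 4.2 give the claim with $\lambda=e^{t^2J_m(\nu)}\ge1$, where $\nu$ is the on-policy law of $\Delta_\theta$. For $t=0$ we have $J=\frac{B-1}{B}c_1=J_m$ and $\lambda=1$. ∎

**Proposition 5.1.** The zero-loss claim and the forward identity are properties 1 and 2 of Theorem 4.2. For the backward identity, $c_\alpha$ at the law of $\Delta$ equals $c_{2-\alpha}$ at the law of $-\Delta$. Also, $-\Delta=\log\pi_B-\log\pi_F+\log Z$, where $Z$ does not depend on $\phi$. Apply Theorem 4.2 to $J_{\check m}$, with model $\pi_B$ and target $\pi_F$. ∎
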